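# The Self-Noise Limit of Thresholding over All Measurement Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**—Fletcher, Rangan and Goyal gave a sufficient condition for thresholding to detect the sparsity pattern of a $k$-sparse vector in $\mathbb R^n$ from $m$ i.i.d. Gaussian measurements. Their condition requires order $k\log n$ measurements at any signal-to-noise ratio (SNR), an effect they called self-noise. This paper asks whether the effect can be designed away. We optimize over all measurement matrices of a given power and all linear front ends, and we allow $T$ stages of decision feedback in which each index is tested once. The signals have unknown signs, bounded peak power and minimum-to-average power ratio MAR. For fixed $T$ and $\log n\ll k\ll n\,\mathsf{MAR}/\log n$, the sum of the error probabilities of the tests can be made to vanish above, and not below,
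$$m=\frac{2k\,(\sqrt{\log n}+\sqrt{\log k})^2}{\mathsf{MAR}\cdot T\,\big(1-(1+\mathsf{SNR})^{-1/T}\big)}.$$
For $T=1$ this is the Gaussian condition, constant included, so no design improves on it. If only the probability of making any error must vanish, we prove the same lower bound with $\log k$ in place of $\log n$. That bound is sharp when $k=n^{1-o(1)}$. Finally, for one stage, large $n/k$, and magnitudes known only within a factor of four, order $k\log(n/k)$ measurements are necessary for every $k$, even without noise.

**Index Terms**—compressed sensing, decision feedback, measurement design, multiuser detection, sparsity, thresholding

## I. INTRODUCTION

Suppose we wish to locate the nonzero entries of a sparse vector $x\in\mathbb R^n$ from $y=Ax+d$, where $A$ is an $m\times n$ matrix and $d$ is noise. The simplest method is *thresholding*: compute one linear statistic of $y$ for each index, and keep the indices whose statistics are large. This is the single-user receiver in random access, marginal screening in regression, and the readout of features by one layer of a neural network.

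For i.i.d. Gaussian $A$, Fletcher, Rangan and Goyal [1] proved that thresholding succeeds when
$$m>\frac{2(1+\delta)(1+\mathsf{SNR})}{\mathsf{MAR}\cdot\mathsf{SNR}}\,k\Big(\sqrt{\log(n-k)}+\sqrt{\log k}\Big)^2. \tag{1}$$
The right side is at least of order $k\log n$, however large the SNR. They attributed this to interference among the components of $x$, and asked what it takes to reach the scaling $m=O(k)$ of exhaustive search at high SNR.

Condition (1) concerns one ensemble and one receiver. A designer could use a sparse or algebraic matrix, unequal column norms, or spatial coupling. The receiver could use an optimized filter, or cancel the components it has already found. This paper determines how much these choices can gain.

### A. Related Work

Sufficient conditions for thresholding with general matrices were given by Schnass and Vandergheynst [2] and by Bajwa, Calderbank and Jafarpour [3]. Reeves and Gastpar [4] analyzed thresholded linear estimators for i.i.d. matrices. Recent work on superposition in neural networks gives further sufficient conditions [5]–[7]. Ndaoud and Tsybakov [8] improve on (1) in polynomial time, using a nonlinear first step.

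Two kinds of lower bound are known for linear receivers with arbitrary matrices.

- Bounds on the *variance* of the interference go back to Welch [9]. Their sharp form with noise is due to Viswanath, Anantharam and Tse [10]; see also [7]. They do not by themselves give the factor $\log n$, which depends on events of probability about $1/n$.
- If one matrix must work for *all* sparse vectors at once, about $k^2$ measurements are needed, up to logarithms [11], [12]. These bounds do not apply when a small error probability is allowed, as in [1].

We know of no earlier lower bound that matches (1) over all matrices and front ends.

Successive cancellation with exponentially decaying powers is classical. It was applied to pattern detection in [13] and to sparse superposition codes in [14], and our sufficient condition is a finite-stage version of these schemes. The link between decision feedback and log-determinants appears in [15]. The contribution here is the necessary conditions.

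### B. Preview of Main Results

Define
$$C_T=T\big(1-(1+\mathsf{SNR})^{-1/T}\big). \tag{2}$$
Then $C_1=\mathsf{SNR}/(1+\mathsf{SNR})$ is the self-noise factor in (1). As $T$ grows, $C_T$ increases to $\log(1+\mathsf{SNR})$, twice the Shannon capacity. Theorem 1 shows that $C_T$ governs the best $T$-stage threshold detector with the best matrix. Theorems 2 and 3 treat a weaker success criterion.

**TABLE I.** Summary of results (see the theorems for the ranges of parameters).

| Criterion | Type of condition | Measurements |
|---|---|---|
| Sum of error probabilities vanishes | Necessary and sufficient (Theorem 1) | $2k(\sqrt{\log n}+\sqrt{\log k})^2/(\mathsf{MAR}\cdot C_T)$ |
| Probability of any error vanishes | Necessary (Theorem 2) | $8k\log k/(\mathsf{MAR}\cdot C_T)$ |
| Probability of any error at most $1/20$; $T=1$; magnitudes in $[1,4]$ | Necessary (Theorem 3) | $k(\log(n/k)-28)/36$ |

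### C. Paper Organization

Section II defines the signals, detectors and error criteria. Section III gives the exact threshold, and Section IV gives the bounds for the error probability. Section V concludes. All proofs are in the Appendix.

## II. PROBLEM STATEMENT

We observe $y=Ax+d$ with $d\sim\mathcal N(0,I/m)$. The columns of $A$ are $a_1,\dots,a_n$. A prime denotes transpose, and logarithms are natural.

### A. Signals and Normalization

Fix a constant $B\ge1$. Given $k$, $\mathsf{SNR}>0$ and $\mathsf{MAR}\in(0,1]$, let $\mathcal X$ be the set of $x\in\mathbb R^n$ with at most $k$ nonzero entries such that
$$\|x\|^2\le\mathsf{SNR},\qquad \frac{\mathsf{MAR}\cdot\mathsf{SNR}}{k}\le x_j^2\le\frac{B\cdot\mathsf{SNR}}{k}\quad\text{whenever }x_j\ne0 .$$
The parameters are those of [1], used here as bounds. The peak constraint $B$ is needed only for the sufficient condition with $T\ge2$.

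The matrix may have any distribution with $\mathbf E\|A\|_F^2\le n$. This includes the i.i.d. $\mathcal N(0,1/m)$ ensemble.

### B. Threshold Detectors

A *$T$-stage threshold detector* partitions the indices into groups $G_1,\dots,G_T$. In stage $t$ it declares $j\in G_t$ active if and only if
$$b_j'y\notin K_j .$$
The vector $b_j\in\mathbb R^m$ and the interval $K_j\subseteq\mathbb R$ may be arbitrary functions of the decisions made in earlier stages.

A *scheme* is a matrix together with a detector. The pair may be drawn from any joint distribution that does not depend on $x$ or $d$. The estimator of [1] has $T=1$ and $b_j=a_j/\|a_j\|$.

### C. Error Criteria

Let $E_j$ be the event that test $j$ errs when it is given the correct decisions for the earlier stages. The *risk* and the *error probability* are
$$\mathcal R=\sup_{x\in\mathcal X}\sum_j\Pr(E_j),\qquad P_e=\sup_{x\in\mathcal X}\Pr\Big(\bigcup_jE_j\Big).$$
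The first stage that makes an error has correct feedback. So $P_e$ is the worst-case probability that the actual detector outputs a wrong pattern, and $P_e\le\mathcal R$.

The criterion in [1] is the error probability. For $T=1$, the risk is the expected number of wrong decisions, which is the main criterion in [8].

## III. EXACT THRESHOLD FOR THE RISK

We allow a target risk $r$, so as to cover both exact recovery ($r=1$) and partial recovery. Put
$$L=\Big(\sqrt{\log(n/r)}+\sqrt{\log(k/r)}\Big)^2,\qquad m^*=\frac{2kL}{\mathsf{MAR}\cdot C_T}.$$

**Theorem 1.** Let $k$, $m$, $r$, $\mathsf{SNR}$ and $\mathsf{MAR}$ be sequences in $n$ with
$$\frac{k}{\log n}\to\infty,\qquad \frac{k\log n}{n\,\mathsf{MAR}}\to0,\qquad 1\le r=o(k), \tag{3}$$
and fix $\delta\in(0,1)$.

(a) If $T$ is fixed and $m\ge(1+\delta)m^*$, there are $T$-stage schemes with $\mathcal R/r\to0$.

(b) If $T=T(n)$ is arbitrary and $m\le(1-\delta)m^*$, every sequence of $T$-stage schemes has $\mathcal R/r\to\infty$.

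*Proof:* See Appendix B.

*Remarks:*

1) For $T=r=1$, the threshold is asymptotically (1). Under (3), an i.i.d. Gaussian matrix with the matched filter is therefore optimal among all matrices and linear front ends. The dependence on SNR, the dependence on MAR and the constant are all unimprovable.

2) The SNR may tend to infinity arbitrarily fast. Since $C_T\le T$, vanishing risk requires
$$mT\ge(2-o(1))\,k\log n/\mathsf{MAR}.$$
Thus the scaling $m=O(k)$ requires $\Omega(\log n)$ stages, whatever the matrix and the SNR.

3) Take $\mathsf{MAR}=r=1$ and $k=n^{o(1)}$. Then $m^*\sim2\log\binom nk/C_T$, so the best $T$-stage detector extracts $C_T/2$ nats per measurement. With $\ell=\log(1+\mathsf{SNR})$, we have $C_T\le\ell/(1+\ell/(2T))$. Reaching a fraction $1-\epsilon$ of the Shannon capacity therefore takes at least $(1-\epsilon)\ell/(2\epsilon)$ stages.

4) The scheme in part (a) uses Gaussian columns whose power depends only on the stage. For these detectors, spatial coupling and other structure give no first-order gain over power shaping.

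5) The interference need not be close to Gaussian, and the proof of (b) uses no central limit theorem. The main point is that a sum of symmetric, rarely active terms has a tail exponent no better than that of a Gaussian with the same variance. This holds once no single term is large enough to trigger a false alarm.

## IV. NECESSARY CONDITIONS FOR SMALL ERROR PROBABILITY

A design could have large risk and small error probability, if its errors come in rare, large bursts. The next result limits the benefit of this.

**Theorem 2.** Fix $T$ and $\delta\in(0,1)$. Suppose $k\to\infty$ and $k\log k/(n\,\mathsf{MAR})\to0$. If
$$m\le(1-\delta)\,\frac{8k\log k}{\mathsf{MAR}\cdot C_T}, \tag{4}$$
then every sequence of $T$-stage schemes has $\liminf P_e>0$.

*Proof:* See Appendix C.

When $k$ is much smaller than any power of $n$, a different argument recovers the factor $\log n$.

**Theorem 3.** Let $1\le k\le n$. Consider a one-stage scheme with no power constraint, and with any noise that does not depend on $x$, possibly zero. Suppose its error probability is at most $1/20$ for every $x$ with at most $k$ nonzero entries, all of magnitude in $[1,4]$. Then
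$$m\ge\frac{k\,(\log(n/k)-28)}{36}.$$

*Proof:* See Appendix D.

*Remarks:*

1) If (3) holds and $k=n^{1-o(1)}$, Theorems 1(a) and 2 match. They then give the exact threshold for $P_e\to0$. For $k=n^\theta$ with $0<\theta<1$, they differ by the factor $(1+\sqrt\theta)^2/(4\theta)$, uniformly in SNR and MAR. We have not closed this gap.

2) Let $T=1$ and $B\ge16$, with $k$ as in Theorem 2. Then $P_e\to0$ requires $m=\Omega(k\log n)$ at every SNR. For $k\ge\sqrt n$ this follows from Theorem 2. For smaller $k$, apply Theorem 3 with sparsity $\lfloor k/16\rfloor$ after rescaling.

3) Theorem 3 needs some uncertainty in the magnitudes. Suppose they all equal one and there is no noise. Assign the indices at random to $10k^2$ orthogonal planes, using pairwise nonparallel unit columns. A threshold just below one succeeds unless two active indices share a plane. The error probability is then at most $1/20$, with $m=20k^2$ for every $n$.

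## V. CONCLUSIONS

We have optimized threshold detection over all matrices and linear front ends. In the range (3), and under the risk criterion, the findings are:

- *Self-noise does not come from the Gaussian ensemble.* The sufficient condition of [1] is the exact limit of one-stage thresholding.
- *Feedback reduces it at a definite rate.* With $T$ stages, the factor $\mathsf{SNR}/(1+\mathsf{SNR})$ becomes $C_T$, and no design does better.
- *The cost of small components remains.* The factor $1/\mathsf{MAR}$ is present for every number of stages.

Several questions remain open. The first is the exact constant for the error probability when $k=n^\theta$. Our lower bounds also use signals of both signs, so they do not cover nonnegative signals. Finally, they do not cover data-dependent thresholds, such as keeping the $k$ largest statistics, or algorithms that test an index repeatedly, such as orthogonal matching pursuit.

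## APPENDIX

### A. Deterministic Bounds on the Interference

The first lemma is a multistage form of the trace bound behind [10].

**Lemma 1.** Suppose $q>0$ and $q\|A\|_F^2\le\mathsf{SNR}$. Put
$$\Sigma_t=\frac Im+q\sum_{s\ge t}\sum_{i\in G_s}a_ia_i',\qquad \rho_j=a_j'\Sigma_t^{-1}a_j\quad(j\in G_t).$$
Then $q\sum_j\rho_j\le mC_T$.

*Proof:* Let $\Sigma_{T+1}=I/m$ and $D_t=(\det\Sigma_{t+1}/\det\Sigma_t)^{1/m}$. The inequality of arithmetic and geometric means gives
$$q\sum_{j\in G_t}\rho_j=m-\operatorname{tr}(\Sigma_t^{-1}\Sigma_{t+1})\le m(1-D_t).$$
It also gives
$$\prod_tD_t=\det(m\Sigma_1)^{-1/m}\ge\frac1{\operatorname{tr}\Sigma_1}\ge\frac1{1+\mathsf{SNR}}.$$
A third application yields $\sum_tD_t\ge T(1+\mathsf{SNR})^{-1/T}$. ∎

The next lemma is a form of the leverage reweighting of Cohen *et al.* [16].

**Lemma 2.** Let $\Sigma_0\succ0$, let $\{v_i\}$ be finitely many vectors, and let $q,\Gamma>0$. There are weights $w_i\in(0,1]$ such that $\Sigma=\Sigma_0+q\sum_iw_iv_iv_i'$ satisfies $w_iv_i'\Sigma^{-1}v_i\le\Gamma$ for all $i$. Equality holds whenever $w_i<1$.

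*Proof:* The function $\log\det(\Sigma_0+q\sum_ie^{t_i}v_iv_i')-q\Gamma\sum_it_i$ is coercive on $\{t:t_i\le0\}$, so it has a minimizer there. With $w_i=e^{t_i}$, the claims are the first-order conditions. ∎

### B. Proof of Theorem 1

Write $z_0=\sqrt{2\log(n/r)}$ and $z_1=\sqrt{2\log(k/r)}$. Then $2L=(z_0+z_1)^2$, $z_0\ge z_1$, and $z_1\to\infty$.

*1) Sufficiency:* Let $\nu=(1+\mathsf{SNR})^{1/T}$ and $P_t=\nu^{T-t}(\nu-1)$. Then
$$1+\sum_{s\ge t}P_s=\nu^{T-t+1}.$$
Assign each index independently to a uniformly random stage. In stage $t$, use independent columns $a_j\sim\mathcal N(0,w_tI/m)$ with $w_t=TP_t/\mathsf{SNR}$. This gives $\mathbf E\|A\|_F^2=n$.

Let $\Pi$ project onto the orthogonal complement of the columns declared active before stage $t$. For $j\in G_t$, take $b_j=\Pi a_j/\|\Pi a_j\|$.

Fix a small $\epsilon>0$, and assume correct feedback. By Chernoff's bound, except with probability $Te^{-\epsilon^2k/(3BT)}$, the part of $x$ in each group has energy at most $(1+\epsilon)\mathsf{SNR}/T$. Also $m/k\to\infty$ and $\operatorname{rank}\Pi\ge m-k$. Hence $\|\Pi a_j\|^2\ge(1-\epsilon)w_t$, except with probability $e^{-\Omega(m)}$. By (3), these exceptions contribute $o(1)$ to the risk.

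Otherwise, given the partition, $\Pi$ and $a_j$, the statistic equals $\|\Pi a_j\|x_j$ plus a centered Gaussian. Its variance is at most $\sigma_t^2=(1+\epsilon)\nu^{T-t+1}/m$. For active $j$ and small enough $\epsilon$,
$$\frac{\|\Pi a_j\|^2x_j^2}{\sigma_t^2}\ge\frac{1-\epsilon}{1+\epsilon}\cdot\frac{\mathsf{MAR}\,mC_T}{k}\ge(1+\epsilon)^2(z_0+z_1)^2 .$$
Declare $j$ active when $|b_j'y|>(1+\epsilon)z_0\sigma_t$. The risk is at most
$$ne^{-(1+\epsilon)^2z_0^2/2}+ke^{-(1+\epsilon)^2z_1^2/2}+o(1)=o(r).$$

*2) Reduction to a deterministic scheme:* This step is also used for Theorem 2. Fix $\eta\in(0,1)$, and draw $x$ from a prior. The event $\|A\|_F^2\le(1+\eta)n$ has probability at least $\eta/(1+\eta)$. So some realization of the scheme satisfies this bound and has average loss at most $(1+\eta)/\eta$ times that of the random scheme.

Next divide $x$ by $\sqrt{\mathsf{MAR}\cdot\mathsf{SNR}/k}$ and multiply $A$ by the same number. Put
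$$p=k/n,\qquad R=\mathsf{MAR}^{-1/2}.$$
In these units, $\mathcal X$ contains every vector with at most $k$ nonzero entries taken from $\{\pm1,\pm R\}$. Moreover $q\|A\|_F^2\le\mathsf{SNR}$ whenever $q\le(1-\eta)pR^2$.

*3) Finding a weak test:* Suppose $m\le(1-\delta)m^*$ and $\mathcal R=O(r)$ along a subsequence. Let $\eta=\delta/4$. Draw the entries of $x$ independently, taking each of $\pm R$ with probability $(1-2\eta)p/2$, each of $\pm1$ with probability $\eta p/2$, and $0$ otherwise.

Then $x\in\mathcal X$ except with probability $e^{-\Omega(k)}=o(1/n)$. Step 2 gives a deterministic scheme with $\sum_j\Pr(E_j)=O(r)$ under this prior.

Let $q=\mathbf Ex_i^2$, which lies between $(1-2\eta)pR^2$ and $(1-\eta)pR^2$. By Lemma 1, the average of the $\rho_j$ is at most $(1-\delta/2)2L$. Hence at least $\delta n/4$ indices satisfy
$$\rho_j\le(1-\delta/4)\,2L .$$
One of them, say $j\in G_t$, has $\Pr(E_j)=O(r/n)$. Fix values of $x$ on the earlier groups for which this bound still holds. This fixes $b=b_j$ and $K_j$.

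Up to a known constant, the statistic is $(b'a_j)x_j+W$, where
$$W=b'd+\sum_iX_i,\qquad X_i=(b'a_i)x_i .$$
The sum runs over $i\ne j$ in stages $t,\dots,T$. A constant test has error probability $\Omega(p)$, so $b\neq0$. Scale $b$ so that $\operatorname{Var}W=1$, and put $h=|b'a_j|$.

By Cauchy–Schwarz, $h^2\le\rho_j\,b'\Sigma_tb=\rho_j(1+qh^2)$. By (3), $q\rho_j\to0$. So for large $n$,
$$h\le(1-\delta/10)(z_0+z_1). \tag{5}$$

Absorb the known constant into $K_j$, and let $\tau$ be the half-length of $K_j\cap(-K_j)$. Condition on $x_j=0$, and then on the value $x_j=\pm1$ that contributes $-h$. Since $W$ is symmetric,
$$\Pr(|W|>\tau)=O(r/n),\qquad \Pr(|W-h|<\tau)=O(r/k). \tag{6}$$
The second bound and Chebyshev's inequality give $\tau\le h+2\le2z_0$.

If some $|X_i|$ could exceed $\tau$, symmetry of the other terms would give $\Pr(|W|>\tau)\ge p/4$. This contradicts (6), since $r/n=o(p)$. Therefore
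$$|X_i|\le\tau\le2z_0\quad\text{for all }i. \tag{7}$$

*4) A lower bound on the tail:* We claim that for each fixed $\lambda>0$,
$$\Pr(W\ge\lambda z_0)\ge\exp\big(-(\lambda^2+o(1))z_0^2/2\big). \tag{8}$$
Fix $\epsilon>0$ and put $z=(\lambda+\epsilon)z_0$. Apply Lemma 3 with $c=zb$ and $u_i=zX_i$. By (3) and (7), $p\max_i|u_i|\to0$.

Under the tilted law $Q$, the variable $W$ has mean $z$ and variance at most $1+2zz_0$. By Cantelli's inequality, $Q(W\ge\lambda z_0)$ is bounded away from zero. By Chebyshev's inequality, the log-likelihood ratio is at most $(1+o(1))z^2/2$ with $Q$-probability tending to one.

Changing measure on the intersection of these events gives $\Pr(W\ge\lambda z_0)\ge e^{-(1+o(1))z^2/2}$. Letting $\epsilon\to0$ proves (8).

*5) The contradiction:* Pass to a subsequence on which
$$\tau/z_0\to\tau_*,\qquad h/z_0\to h_*,\qquad z_1/z_0\to\zeta .$$
Since $r/n=e^{-z_0^2/2}$, (6) and (8) force $\tau_*\ge1$. Also $\tau_*\le h_*$, and (5) gives $h_*-\tau_*\le\zeta-\delta/10$. Put $\lambda=h_*-\tau_*+\delta/20$. Then $0<\lambda<\zeta$ and $\lambda<h_*$.

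Build $W$ by running a Brownian motion for the Gaussian term and then adding the $X_i$ one at a time. With probability at least $\Pr(W\ge\lambda z_0)$, this process reaches the level $\lambda z_0$. By (7), it overshoots by at most $\tau$ when it first does so.

Given the past, the remaining increment is centered with variance at most one. So it lies in $[-2,2]$ with probability at least $3/4$. In that case, for large $n$,
$$h-\tau<\lambda z_0-2\le W\le\lambda z_0+\tau+2<h+\tau .$$
Thus $\Pr(|W-h|<\tau)\ge e^{-(\lambda^2+o(1))z_0^2/2}$. Since $r/k=e^{-(\zeta^2+o(1))z_0^2/2}$ and $\lambda<\zeta$, this contradicts (6). ∎

### C. Proof of Theorem 2

The plan is to find nearly $k$ tests whose interference must stay below half the smallest signal level. For each of them we tilt the law of the interference so that it exceeds this level on average. The mixture of the tilted laws turns out to be close to the original law, which is a contradiction.

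Suppose (4) holds and $P_e\to0$ along a subsequence. Use the units of Appendix B, Step 2, and put
$$\eta=\delta/10,\qquad \Gamma=8\log k,\qquad N=k^{1-\eta},\qquad q=(1-\eta)pR^2 .$$
By hypothesis $pR^2\Gamma\to0$. Implied constants may depend on $\delta$ and $T$.

Draw the following independently:

- a set $H$ containing each index with probability $N/n$;
- values $s_i$, uniform on $\{0,\pm1\}$;
- values $\xi_i$, equal to each of $\pm R$ with probability $(1-\eta)p/2$, and zero otherwise.

Let $x_i=s_i$ for $i\in H$, and $x_i=\xi_i$ otherwise. Then $x\in\mathcal X$ with probability tending to one. So there is a deterministic scheme with $q\|A\|_F^2\le\mathsf{SNR}$ whose error probability under this prior is $o(1)$.

*1) Choosing a stage:* Set $\Sigma_{T+1}=I/m$. For $t=T,\dots,1$, apply Lemma 2 to $\Sigma_{t+1}$ and the columns in $G_t$. This gives weights $w_i$ and matrices $\Sigma_t$.

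Call $w_ja_j'\Sigma_t^{-1}a_j$ the *score* of $j\in G_t$. Apply Lemma 1 to the columns $\sqrt{w_j}\,a_j$. With (4), it shows that the average score is at most $(1-\delta/2)\Gamma$. So some stage $t$ contains $\Omega(n)$ indices with score at most $(1-\delta/3)\Gamma$.

Fix this stage, and let $V=G_t\cup\dots\cup G_T$. Fix $x$ on the earlier groups so that the event $E$ of an error in stage $t$ has probability $o(1)$. The tests of stage $t$ are now deterministic.

*2) Removing large coefficients:* For each possible value $v$ of an entry, the count $n_v=\#\{i\in V:x_i=v\}$ is binomial with diverging mean. Hence
$$\sum_{i\in V}\Pr(E,\,x_i=v)=\mathbf E[\mathbf 1_En_v]\le\Pr(E)\,\mathbf En_v+\sqrt{\mathbf En_v}=o(\mathbf En_v).$$
Let $U$ be the set of $i\in V$ with $\Pr(E\mid x_i=v)\le1/4$ for every $v$. By Markov's inequality, $|V\setminus U|=o(n)$.

Take $j\in U\cap G_t$. For some outcome of the other variables, all three values $x_j=0,\pm1$ are decoded correctly. So $b_j'a_j\ne0$, and we rescale the test so that $b_j'a_j=1$. The same outcome shows that $K_j$ has length at most $2$.

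Now take $i\in U\setminus\{j\}$. For some outcome with $x_j=0$, both $x_i=0$ and $x_i=R$ are decoded correctly. Therefore
$$R\,|b_j'a_i|\le2. \tag{9}$$

The sum $b_j'd+\sum_{i\in U\setminus\{j\}}(b_j'a_i)x_i$ is symmetric and independent of the other entries. With probability $1-o(1)$, it lies in an interval of length at most $2$ determined by those entries. By symmetry, its magnitude is at most $1$ with probability $1-o(1)$. Lemma 4 and (9) now give, uniformly in $j$,
$$\sigma_j^2:=\frac{\|b_j\|^2}m+q\sum_{i\in U\setminus\{j\}}(b_j'a_i)^2=O(1). \tag{10}$$

*3) Reweighting:* Apply Lemma 2 to $I/m$ and the vectors $\sqrt{w_i}\,a_i$, $i\in U$. This gives weights $\omega_i\le w_i$ and
$$\Sigma=\frac Im+q\sum_{i\in U}\omega_ia_ia_i'\preceq\Sigma_t .$$

Compare the new scores $\omega_ia_i'\Sigma^{-1}a_i$ with the old scores $w_ia_i'\Sigma_t^{-1}a_i$. The old scores are at most $\Gamma$ for all $i\in V$. No score decreases on $U$, because either $\omega_i=w_i$ or the new score equals $\Gamma$.

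The new scores sum to $(m-\operatorname{tr}\Sigma^{-1}/m)/q$. This is at most the sum of the old scores over $V$. So the total increase on $U$ is at most $\Gamma|V\setminus U|=o(n\Gamma)$.

Hence there is a set $U_0\subseteq U\cap G_t$ of size $\Omega(n)$ on which the new score is at most $(1-\delta/4)\Gamma$. On $U_0$ both scores are below $\Gamma$, so $\omega_j=1$.

Define $\lambda\in(1/2,1)$ by $4\lambda^2(1-\delta/4)=1-2\eta$. For $j\in U_0$ and $i\in U$, put
$$c_j=\lambda\Sigma^{-1}a_j,\qquad u_{ji}=\omega_i(c_j'a_i)\,\xi_i .$$
Then
$$c_j'\Sigma c_j\le2(1-2\eta)\log k,\qquad |u_{ji}|\le R\Gamma,\qquad \sum_{l\in U_0}c_lc_l'\preceq\frac{\Sigma^{-1}}q. \tag{11}$$
The last inequality gives $\sum_l(c_j'\Sigma c_l)^2\le\Gamma/q$ and $\sum_lu_{li}^2\le R^2\Gamma/q$. Also $\sum_i\mathbf Eu_{ji}^2\le c_j'\Sigma c_j\le\Gamma$. With $\Phi_{jl}=\sum_{i\in U}\mathbf E[u_{ji}^2u_{li}^2]$, it follows that
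$$\sum_{l\in U_0}\big[(c_j'\Sigma c_l)^2+\Phi_{jl}\big]=O(\Gamma^2/p). \tag{12}$$

*4) Selecting nearly independent tests:* Cyclically relabel the values $0,1,-1$ of $s$ on $H\cap U$. This gives three configurations $s^{(0)},s^{(1)},s^{(2)}$, each with the original law. For $j\in U_0$ and $\alpha=0,1,2$, put
$$v_j^{(\alpha)}=\sum_{i\in H\cap U,\ i\ne j}(b_j'a_i)s_i^{(\alpha)},\qquad D_j=q\sum_{i\in H\cap U,\ i\ne j}\omega_i|b_j'a_i|\,|c_j'a_i| .$$
These variables are independent of the event $j\in H$. By (10), (11) and Cauchy–Schwarz,
$$\mathbf E(v_j^{(\alpha)})^2=O(N/k),\qquad \mathbf ED_j=O(N\sqrt\Gamma/n).$$
By (12), the sum of $(c_j'\Sigma c_l)^2+\Phi_{jl}$ over distinct $j,l\in H\cap U_0$ has mean $O(N^2\Gamma^2/k)=o(N)$.

By Markov's inequality, we can fix $H$, $s$ and the values of $\xi$ outside $U$ so that:

- the conditional probability of $E$ is $o(1)$ in all three configurations;
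- the sum over pairs just described is at most $N$;
- there is a set $J_0\subseteq H\cap U_0$, of size between $\Omega(N)$ and $2N$, on which $D_j$ and all $|v_j^{(\alpha)}|$ are at most $1/\Gamma$.

Only $d$ and $(\xi_i)_{i\in U\setminus H}$ remain random. Put
$$\Sigma_H=\frac Im+q\sum_{i\in U\setminus H}\omega_i^2a_ia_i'\preceq\Sigma .$$
The Frobenius norm is monotone on positive semidefinite matrices. Therefore
$$\sum_{j,l\in J_0}(c_j'\Sigma_Hc_l)^2\le\sum_{j,l\in J_0}(c_j'\Sigma c_l)^2=O(N\Gamma^2).$$
So only $O(N\Gamma^3)$ pairs in $J_0$ violate
$$(c_j'\Sigma_Hc_l)^2+\Phi_{jl}\le1/\Gamma. \tag{13}$$
By Turán's theorem, some $J\subseteq J_0$ of size $\Omega(N/\Gamma^3)$ satisfies (13) for all distinct $j,l\in J$.

*5) Upper bound on the interference:* For $j\in J$, let
$$W_j=b_j'd+\sum_{i\in U\setminus H}(b_j'a_i)\xi_i,\qquad Z=\max_{j\in J}|W_j| .$$
In configuration $\alpha$, the statistic is $\kappa_j+W_j+s_j^{(\alpha)}+v_j^{(\alpha)}$, where the constant $\kappa_j$ does not depend on $\alpha$. As $\alpha$ varies, $s_j^{(\alpha)}$ takes all three values.

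Let $K_j$ have endpoints $f_j\le g_j$. If all three configurations are decoded correctly, then up to errors of at most $1/\Gamma$,
$$f_j\le\kappa_j+W_j\le g_j,\qquad g_j-1\le\kappa_j+W_j\le f_j+1 .$$
Averaging these inequalities confines $W_j$ to a fixed interval of length $1+2/\Gamma$. With probability $1-o(1)$, this holds for all $j\in J$ at once. By symmetry, so does the same statement for the variables $-W_j$.

Hence $\Pr(Z>1/2+1/\Gamma)\to0$. Lemma 4 and (9) then give
$$\mathbf EZ^2=O(1),\qquad \mathbf EZ\le\tfrac12+o(1). \tag{14}$$

*6) Lower bound on the interference:* For $j\in J$, apply Lemma 3 with $c=c_j$ and the variables $u_{ji}$, $i\in U\setminus H$. This is allowed because $pR\Gamma\to0$. Call the resulting law $Q_j$ and its likelihood ratio $\Lambda_j$.

The parameter $z^2$ of that lemma is $c_j'\Sigma_Hc_j\le2(1-2\eta)\log k$. So the event
$$F_j=\{\Lambda_j\le k^{1-3\eta/2}\}$$
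satisfies $Q_j(F_j^c)=O(1/\log k)$. Moreover,
$$\mathbf E_{Q_j}W_j=b_j'\Sigma c_j-q\sum_{i\in H\cap U}\omega_i(b_j'a_i)(a_i'c_j)=\lambda+o(1).$$
Here the term $i=j$ is at most $q\Gamma\to0$, and the other terms total at most $D_j$ in magnitude. By (9) and Cauchy–Schwarz,
$$\operatorname{Var}_{Q_j}W_j\le\sigma_j^2+2\sigma_jz=O(\sqrt{\log k}).$$
Another use of Cauchy–Schwarz gives, uniformly in $j$,
$$\mathbf E[\Lambda_j\mathbf 1_{F_j}W_j]=\lambda+o(1). \tag{15}$$

Let $\bar\Lambda=|J|^{-1}\sum_{j\in J}\Lambda_j\mathbf 1_{F_j}$. Then $\mathbf E\bar\Lambda=1-o(1)$. By Lemma 3(c) and (13), $\mathbf E\Lambda_j\Lambda_l\le1+o(1)$ for $j\ne l$. Thus
$$\mathbf E\bar\Lambda^2\le k^{1-3\eta/2}/|J|+1+o(1)=1+o(1),$$
and so $\mathbf E(\bar\Lambda-1)^2\to0$. Combining this with (14) and (15),
$$\lambda+o(1)\le\mathbf E[\bar\Lambda Z]\le\mathbf EZ+\sqrt{\mathbf E(\bar\Lambda-1)^2\;\mathbf EZ^2}\le\tfrac12+o(1).$$
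This contradicts $\lambda>1/2$. ∎

### D. Proof of Theorem 3

For a realization of the scheme and the noise, let $U$ be the set of $j$ for which both signals $\pm e_j$ are decoded correctly. Call a $k$-set $S$ *good* if:

- the signal $4\mathbf 1_S$ is decoded correctly;
- the signal $4\mathbf 1_{S_1}$ is decoded correctly for more than $3/4$ of the subsets $S_1\subseteq S$;
- $|S\cap U|\ge k/2$.

Put $\epsilon=1/20$. By Markov's inequality, the expected fractions of $k$-sets that fail these conditions are at most $\epsilon$, $4\epsilon$ and $4\epsilon$. The zero signal fails with probability at most $\epsilon$. These bounds add up to $1/2$. So for some realization the zero signal is decoded correctly and at least half of the $k$-sets are good. Fix it, and absorb the noise into the intervals.

For $j\in U$, scale the test so that $b_j'a_j=1$. Then $0\in K_j$ and $\pm1\notin K_j$, so $K_j\subseteq(-1,1)$.

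Write $y(S)=4A\mathbf 1_S$. For good $S$ and $j\in U$, we claim that
$$|b_j'y(S)|<1\quad\text{if }j\notin S,\qquad 2<b_j'y(S)<6\quad\text{if }j\in S. \tag{16}$$
The first case is immediate, as is the second when $k=1$. For $k\ge2$, fewer than $2^{k-2}$ subsets of $S$ fail, while $S\setminus\{j\}$ has $2^{k-2}$ splittings into two complementary subsets. So for some splitting, both parts are decoded correctly. Each part contributes less than $1$ in magnitude, and $j$ contributes $4$.

Apply Lemma 5 to the uniform law on good sets, with $u=5/6$. It gives a pair $(S,\tilde S)$ with $I(S;\tilde S)\le m\log6$. For $j\in S\cap U$, (16) yields
$$\tfrac32=\tfrac56\cdot2-\tfrac16\le\mathbf E[b_j'y(\tilde S)\mid S]\le1+5\Pr(j\in\tilde S\mid S).$$
Hence $\mathbf E|S\cap\tilde S|\ge k/20$.

Let $\gamma=\log(n/k)$. For a uniform $k$-set $S_0$, Hoeffding's comparison of sampling with and without replacement [17, Thm. 4] gives $\mathbf Ee^{\gamma|S\cap S_0|}\le2^k$. For a uniform good set, the bound is therefore $2^{k+1}$. The variational formula for relative entropy now gives
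$$m\log6\ge I(S;\tilde S)\ge\frac k{20}\log\frac nk-(k+1)\log2 .$$
Since $20\log6<36$ and $40\log2<28$, the theorem follows. ∎

### E. Probabilistic Lemmas

The first lemma moves the mean of a sparse symmetric sum at essentially no more than the Gaussian cost.

**Lemma 3.** Let $d\sim\mathcal N(0,I/m)$, and let $\xi_i$ be finitely many symmetric, finitely valued variables with $\Pr(\xi_i\ne0)\le p\le1/2$. Assume all these variables are independent. Given $c\in\mathbb R^m$ and reals $\theta_i$, put
$$u_i=\theta_i\xi_i,\qquad z^2=\|c\|^2/m+\sum_i\mathbf Eu_i^2 .$$
Suppose $p|u_i|\le\gamma\le1/4$ for all $i$. Then there is a law $Q$, with likelihood ratio $\Lambda>0$, under which the variables remain independent and:

(a) $d\sim\mathcal N(c/m,I/m)$, $\ \mathbf E_Q\xi_i=\theta_i\mathbf E\xi_i^2$, and $\mathbf E_Q\xi_i^2\le\mathbf E[\xi_i^2(1+|u_i|)]$.

(b) $\mathbf E_Q\log\Lambda\le(1+2\gamma)z^2/2$ and $\operatorname{Var}_Q\log\Lambda\le3z^2$.

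(c) If each $|\xi_i|$ has only one nonzero value, any two such tilts satisfy
$$\log\mathbf E[\Lambda\tilde\Lambda]\le\frac{c'\tilde c}m+\sum_i\mathbf E[u_i\tilde u_i]+\frac12\sum_i\mathbf E[u_i^2\tilde u_i^2].$$

*Proof:* Tilt $d$ by $\exp(c'd-\|c\|^2/(2m))$, for which the claims are standard. Now consider one $\xi_i$ and drop the index. Put
$$\varphi(u)=\sqrt{1+u^2}-1,\qquad \beta=\mathbf E\varphi(u),\qquad \pi_0=\Pr(\xi=0).$$
Since $\varphi(u)\le\min(|u|,u^2/2)$, we have $\beta\le\gamma$ and $\beta^2/\pi_0\le\gamma\,\mathbf Eu^2$. Use the density
$$g=u+\sqrt{1+u^2}=e^{\operatorname{arsinh}u}\quad\text{if }\xi\ne0,\qquad g=g_0:=1-\beta/\pi_0\quad\text{if }\xi=0 .$$
Symmetry gives $\mathbf Eg=1$ and part (a).

Using $\log g_0\le g_0-1$, we get
$$\mathbf E[g\log g]\le\mathbf E[u\operatorname{arsinh}u-\varphi(u)]+\beta^2/\pi_0\le(\tfrac12+\gamma)\,\mathbf Eu^2 ,$$
because $u\operatorname{arsinh}u-\varphi(u)=\int_0^u\operatorname{arsinh}t\,dt\le u^2/2$.

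The inequalities $t^2\cosh t\le2\sinh^2t$ and $g_0\log^2g_0\le(1-g_0)^2$ give
$$\mathbf E[g\log^2g]\le2\,\mathbf Eu^2+\beta^2/\pi_0\le3\,\mathbf Eu^2 .$$
Summing over $i$ proves (b).

For (c), symmetry gives
$$\mathbf E[g\tilde g]=1+\mathbf E[u\tilde u]+\mathbf E[\varphi(u)\varphi(\tilde u)]+\beta\tilde\beta/\pi_0 .$$
Here $\beta\tilde\beta=(1-\pi_0)\,\mathbf E[\varphi(u)\varphi(\tilde u)]$. So the last two terms total at most $\mathbf E[u^2\tilde u^2]/2$. Multiply over $i$ and use $1+t\le e^t$. ∎

**Lemma 4.** Let $Y$ be a sum of independent random vectors in a finite-dimensional normed space. Suppose one is a centered Gaussian and the others are symmetric with norm at most $2$. If $\Pr(\|Y\|>1)\le1/72$, then $\mathbf E\|Y\|^2\le90$.

*Proof:* For independent symmetric $X_i$ with $\Pr(\|\sum_iX_i\|>t)\le1/72$, the Hoffmann-Jørgensen inequality [18, Prop. 6.8] states that
$$\mathbf E\Big\|\sum_iX_i\Big\|^2\le18\,\mathbf E\max_i\|X_i\|^2+18t^2 .$$
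Split the Gaussian into $\ell$ i.i.d. parts and let $\ell\to\infty$. ∎

The last lemma is proved by a discrete version of Eldan's stochastic localization [19], viewed as an observation process as in [20].

**Lemma 5.** Let $P$ be a law on a finite set, let $y$ map this set into $\mathbb R^m$ with mean $\bar y$, and let $u\in(0,1)$. There is a pair $(S,\tilde S)$, with both marginals equal to $P$, such that
$$\mathbf E[y(\tilde S)\mid S]=u\,y(S)+(1-u)\bar y,\qquad I(S;\tilde S)\le m\log\frac1{1-u}.$$

*Proof:* Fix $\epsilon>0$ and a large integer $M$. Define $\gamma>0$ by $(1-\gamma^2/m)^M=1-u$. Then $M\gamma^2\le m\log(1/(1-u))$.

We observe $S\sim P$ in $M$ steps. Let $\mu_t$ and $\Sigma_t$ be the mean and covariance of $y=y(S)$ given the first $t$ observations. Put
$$v_t=(\Sigma_t+\epsilon I)^{-1/2}(y-\mu_t).$$
At the next step, reveal a uniform coordinate $i$ and a sign $\chi$ that equals $\pm1$ with probability $(1\pm\gamma v_{t,i})/2$. This is well defined for large $M$, since $\|v_t\|$ is at most the diameter of the range of $y$ divided by $\sqrt\epsilon$.

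Given the past and $i$, the sign is uniform. Bounding relative entropy by chi-squared divergence, the step reveals at most $\gamma^2\,\mathbf Ev_{t,i}^2\le\gamma^2$ nats.

By Bayes' rule, $\mu_{t+1}=\mu_t+\chi\gamma\,\Sigma_t(\Sigma_t+\epsilon I)^{-1/2}e_i$. Therefore
$$\mathbf E[\mu_{t+1}-\mu_t\mid S,\text{past}]=\frac{\gamma^2}m\,(y-\mu_t-\Delta_t),\qquad \Delta_t=\epsilon(\Sigma_t+\epsilon I)^{-1}(y-\mu_t).$$
Since $\epsilon^2\sigma/(\sigma+\epsilon)^2\le\epsilon/4$ for every eigenvalue $\sigma$ of $\Sigma_t$, we have $\mathbf E\|\Delta_t\|^2\le m\epsilon/4$. Solving the recursion shows that $\mathbf E[\mu_M\mid S]$ is within $\sqrt{m\epsilon}/2$ of $uy+(1-u)\bar y$ in $L^2$.

Draw $\tilde S$ from the posterior given the $M$ observations. Then $\tilde S\sim P$ and $\mathbf E[y(\tilde S)\mid S]=\mathbf E[\mu_M\mid S]$. Data processing gives $I(S;\tilde S)\le M\gamma^2$. Finally, let $\epsilon\to0$ and use compactness of the set of couplings. ∎
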